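# A short proof of the convergence rates of transform MCMC schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

The transform MCMC scheme of Bénézet, Gobet and Targino samples a copula model by replacing unknown marginal distribution functions with mollified empirical ones, computed along a geometrically ergodic Markov chain. We give a short proof of their strong approximation theorem. It uses a variance bound at a single point, and needs no uniform convergence of empirical distribution functions, no higher moment inequality and no negative moments of the empirical ranks. Under their assumptions and for their range of $p$, we obtain an $L_p$ error $O(n^{-\frac1{2p}+\frac\gamma2+\iota})$ for every $\iota>0$, where $\gamma\in[0,1)$ measures the growth of the integrand. This rate is at least as fast as theirs, and its exponent is optimal. Their weak and Monte Carlo error bounds follow as well, without their assumption relating the marginals to the Lyapunov function.

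MSC 2010: 62H05, 60J22, 65C05

KEYWORDS: copula model, Markov chain Monte Carlo, strong approximation, decoupling

## 1 Introduction

### 1.1 Statement of the problem

Consider a random vector $\mathcal X\in\mathbb R^d$ with known marginal cumulative distribution functions (c.d.f.'s) $F^{(i)}$, whose copula is that of another vector $\mathcal Y$. Suppose that $\mathcal Y$ can be simulated by Markov chain Monte Carlo (MCMC), but that its marginal c.d.f.'s $G^{(i)}$ are unavailable. To compute $\mathbb E(g(\mathcal X))$, one would like to apply
$$\varphi:=g\circ\big((F^{(1)})^{-1},\dots,(F^{(d)})^{-1}\big)$$
to the exact ranks $W_n=(G^{(i)}(\mathcal Y_n^{(i)}))_{i=1}^d$ of the $n$-th sample. Bénézet, Gobet and Targino [BGT23] use instead mollified empirical ranks $V_n$. The difficulty is that $\varphi$ may blow up at the boundary of the unit cube, like the power $-\gamma$ of the distance to it.

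Their main result [BGT23, Theorem 2.7] states that, under Assumptions (A-i)–(A-v) below, for $p\ge1$ with $p\gamma<|q_{\max}|$ and for every $\iota>0$,
$$|\varphi(V_n)-\varphi(W_n)|_p\le C\,n^{-\frac1{2p}+\frac{\gamma}{2|q_{\max}|}+\iota}.\tag{1.1}$$
Here $q_{\max}\in[-1,0)$ depends on the Lyapunov function of the sampler.

Theirs is the only earlier proof that we know. It first establishes uniform convergence of the empirical c.d.f.'s in every $L_p$, from a moment inequality of [FM03] and a covering argument. It then bounds negative moments of $V_n$, using a partition of $[0,1]$. Finally, it exchanges the coordinates of $W_n$ for those of $V_n$ one at a time, using a second partition and three applications of Hölder's inequality.

We replace these three stages by two observations.

- **A first moment is enough.** Away from a boundary layer of width about $n^{-1/2}$, the error is at most a deterministic factor times a relative error $\Delta\in[0,1]$. Since $\Delta^p\le\Delta$, only $\mathbb E(\Delta)$ has to be estimated, whatever the value of $p$.
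- **A single point is enough.** The empirical c.d.f. is evaluated only at the current sample. Deleting the last $\lfloor\sqrt n\rfloor$ samples changes it by no more than the order of its own statistical error. What remains is almost independent of the current sample, so a variance bound at a fixed point applies.

The only result on Markov chains needed for this is the geometric ergodic theorem. The argument proves (1.1), under the same assumptions, with $\gamma/2$ in place of $\gamma/(2|q_{\max}|)$.

The ingredients have a history. The cut at distance about $n^{-1/2}$ from the boundary, and the distinction between small and large rank errors, already appear in [BGT23, Section 4.3]. Leaving a gap to create approximate independence is Bernstein's classical device [Ber27], and Lemma 3.1(i) is a Markov chain form of the decoupling inequality for absolutely regular sequences [Yos76, Lemma 1]. Growth conditions like (A-v) go back to the theory of rank statistics [CS58, RSZ72]. For exponentially mixing data, [BBV17] obtains central limit theorems for such statistics through weighted empirical copula processes.

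### 1.2 Examples

**Example 1.1** (Factor copula). In a linear factor model [OP17], $\mathcal Y^{(i)}=\beta_i\mathcal M+\epsilon^{(i)}$ with independent $\mathcal M,\epsilon^{(1)},\dots,\epsilon^{(d)}$. Each $G^{(i)}$ is a convolution and usually has no closed form.

**Example 1.2** (Pareto marginals). Let $g$ be Lipschitz and $F^{(i)}(x)=1-x^{-\eta}$ for $x\ge1$, with $\eta>1$. Then (A-v) holds with $\gamma=1/\eta$. Under (A-i), (A-ii) and (A-iv), Corollary 2.5 gives the order $\frac1{2p}-\frac1{2\eta}$, up to $\iota$, for Monte Carlo averages in $L_p$ with $1\le p<\eta$. This includes the infinite variance case $\eta\le2$, which [BGT23, Corollary 2.9] excludes.

### 1.3 Organization of the paper

Section 2 recalls the scheme and states the results. Section 3 contains the proofs; that of the strong approximation theorem ends with Section 3.2. Section 4 concludes, and Appendix A states the Markov chain results that we quote.

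We write $|\cdot|_p$ for the $L_p$ norm and $\|\cdot\|$ for the maximum norm on $\mathbb R^d$. Constants $C$ may change from line to line and never depend on $n$. Statement numbers in [BGT23] refer to the preprint of September 3, 2021.

## 2 Main results

### 2.1 Setting

Let $\mathcal Z$ have law $\pi$ on a measurable set $\mathcal A\subset\mathbb R^D$, and let $\mathcal Y=\Phi(\mathcal Z)$ for a measurable map $\Phi:\mathcal A\to\mathbb R^d$. With $G^{(i)}$ the c.d.f. of $\mathcal Y^{(i)}$, define
$$w(z):=\big(G^{(i)}(\Phi^{(i)}(z))\big)_{i=1}^d,\qquad U:=w(\mathcal Z).$$
The quantity to be computed is $\mathbb E(g(\mathcal X))=\mathbb E(\varphi(U))$. The distance from $u\in[0,1]^d$ to the boundary of the cube is
$$m(u):=\min_{1\le i\le d}\,u_i\wedge(1-u_i).$$
The function $m$ is $1$-Lipschitz for $\|\cdot\|$.

### 2.2 The algorithm

Let $(\mathcal Z_n)_{n\ge0}$ be a Markov chain on $\mathcal A$ with kernel $\mathcal P$ and invariant law $\pi$. Put
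$$\mathcal Y_n:=\Phi(\mathcal Z_n),\qquad W_n:=w(\mathcal Z_n),\qquad h_n:=\frac1{2\sqrt n}.$$
At step $n\ge1$, [BGT23, Algorithm 2] computes
$$\hat G_n^{(i)}(y):=\frac1n\sum_{k=1}^n\mathbf 1_{\mathcal Y_k^{(i)}\le y},\qquad \tilde G_n^{(i)}:=h_n+(1-2h_n)\hat G_n^{(i)},\qquad V_n^{(i)}:=\tilde G_n^{(i)}(\mathcal Y_n^{(i)}),$$
and returns $\mathcal X_n=((F^{(i)})^{-1}(V_n^{(i)}))_{i=1}^d$. Thus $g(\mathcal X_n)=\varphi(V_n)$. By construction,
$$m(V_n)\ge h_n,\qquad |\tilde G_n^{(i)}-\hat G_n^{(i)}|\le h_n.\tag{2.1}$$

### 2.3 Assumptions

**(A-i)** The kernel $\mathcal P$ is $\Psi$-irreducible and aperiodic. There are a measurable $\mathcal L:\mathcal A\to[1,\infty)$ and constants $\lambda\in[0,1)$, $b\in[0,\infty)$ and $\nu>b/(1-\lambda)$ such that $\mathcal P\mathcal L\le\lambda\mathcal L+b$ and $\{\mathcal L\le\nu\}$ is $1$-small.

**(A-ii)** The starting point $\mathcal Z_0\in\mathcal A$ is deterministic.

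**(A-iii)** There is $q_{\max}\in[-1,0)$ such that, for every $q>q_{\max}$ and every $i$,
$$\sup_{\mathcal A}\frac{(w^{(i)})^q+(1-w^{(i)})^q}{\mathcal L}<\infty.$$

**(A-iv)** Every $G^{(i)}$ is continuous.

**(A-v)** The function $\varphi$ is measurable. There are $\gamma\in[0,1)$ and a function $\ell:(0,1]\to(0,\infty)$, slowly varying at $0$ and bounded on compact subsets of $(0,1]$, such that for $u,v\in(0,1)^d$,
$$|\varphi(u)-\varphi(v)|\le\sum_{i=1}^d\left(\frac{\ell(u_i\wedge v_i)}{(u_i\wedge v_i)^{\gamma+1}}+\frac{\ell(1-u_i\vee v_i)}{(1-u_i\vee v_i)^{\gamma+1}}\right)|u_i-v_i|,\tag{2.2}$$
$$|\varphi(u)|\le\sum_{i=1}^d\left(\frac{\ell(u_i)}{u_i^\gamma}+\frac{\ell(1-u_i)}{(1-u_i)^\gamma}\right).\tag{2.3}$$

**Remark 2.1.** These are the assumptions of [BGT23, Section 2.3], except that their requirement $\gamma<|q_{\max}|$ has been moved from (A-v) to Theorem 2.3. Assumption (A-iii) implies that $w$ takes its values in $(0,1)^d$.

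### 2.4 Main results

In this subsection, (A-i), (A-ii), (A-iv) and (A-v) are assumed throughout. Assumption (A-iii) is needed only in Theorem 2.3. Define the truncation $\varphi_n(u):=\varphi(u)$ if $m(u)\ge h_n$, and $\varphi_n(u):=0$ otherwise.

**Proposition 2.2** (Truncated approximation). *Let $p\ge1$ with $p\gamma<1$, and let $\iota>0$. There is $C$ such that, for all $n\ge1$,*
$$|\varphi(V_n)-\varphi_n(W_n)|_p\le C\,n^{-\frac1{2p}+\frac\gamma2+\iota}.$$

**Theorem 2.3** (Strong approximation). *Assume also (A-iii). Let $p\ge1$ with $p\gamma<|q_{\max}|$, and let $\iota>0$. There is $C$ such that, for all $n\ge1$,*
$$|\varphi(V_n)-\varphi(W_n)|_p\le C\,n^{-\frac1{2p}+\frac\gamma2+\iota}.$$

The next two statements are corollaries of Proposition 2.2.

**Corollary 2.4** (Weak convergence). *For every $\iota>0$, there is $C$ such that, for all $n\ge1$,*
$$|\mathbb E(\varphi(V_n))-\mathbb E(\varphi(U))|\le C\,n^{-\frac12+\frac\gamma2+\iota}.$$

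**Corollary 2.5** (Convergence of Monte Carlo averages). *Let $p\ge1$ with $p\gamma<1$, and let $\iota>0$. There is $C$ such that, for all $n\ge1$,*
$$\Big|\frac1n\sum_{k=1}^n\varphi(V_k)-\mathbb E(\varphi(U))\Big|_p\le C\,n^{-\frac1{2p}+\frac\gamma2+\iota}.$$

Since $|q_{\max}|\le1$, the last three results imply Theorem 2.7 and Corollaries 2.8 and 2.9 of [BGT23]. The exponents are strictly better when $\gamma>0$ and $q_{\max}>-1$. The exponent in Theorem 2.3 is optimal for every admissible sampler (Remark 3.2).

### 2.5 Extensions

Two further theorems of [BGT23] can also be recovered quickly. They play no part in the results above, and their proofs use the moment inequality (A.2).

**Theorem 2.6.** *Assume (A-i), (A-ii) and (A-iv). Let $p\ge1$ and $\iota>0$.*

*(i) (Uniform convergence.) For every $i$ and $n\ge1$,*
$$\Big|\sup_{y\in\mathbb R}|\tilde G_n^{(i)}(y)-G^{(i)}(y)|\Big|_p\le C\,n^{-\frac12+\iota}.$$

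*(ii) (Negative $\gamma$.) Assume also (A-iii), and that (2.2) holds with $\gamma\in[-1,0)$ and $\ell$ as in (A-v). Then the errors in Theorem 2.3 and Corollary 2.5 are at most $C\,n^{-\frac12\min(1,\frac1p-\gamma)+\iota}$, and the error in Corollary 2.4 is at most $C\,n^{-\frac12+\iota}$.*

Part (i) implies [BGT23, Theorem 2.5]. Part (ii) implies [BGT23, Theorem 2.10], whose order is $1/(2\kappa)$ with $\kappa=p(1+\gamma)-\gamma$. Indeed, $\kappa\ge1$ and $\kappa(\frac1p-\gamma)=1-\frac\gamma p-\gamma(\kappa-1)\ge1$.

## 3 Proofs of the main results

In Sections 3.1–3.4, fix $p\ge1$ with $p\gamma<1$, and fix $\iota>0$. Choose $a>\gamma$ and $s<1$ so close to $\gamma$ and $1$ that
$$\theta:=\frac sp-a>0\qquad\text{and}\qquad\theta\ge\frac1p-\gamma-2\iota.$$
For Theorem 2.3, we also require $ap<|q_{\max}|$. It suffices to bound each error by $Ch_n^\theta$.

Slow variation gives $\ell(t)\le Ct^{\gamma-a}$ on $(0,1]$ [BiGT87, Proposition 1.3.6(v)]. Hence (A-v) yields, for $u,v\in(0,1)^d$,
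$$|\varphi(u)|\le\frac C{m(u)^a},\qquad|\varphi(u)-\varphi(v)|\le\frac{C\,\|u-v\|}{(m(u)\wedge m(v))^{a+1}}.\tag{3.1}$$
In particular, $|\varphi_n|\le Ch_n^{-a}$.

By (A-iv), the coordinates of $U$ are uniform on $[0,1]$. Therefore $\mathbb E(m(U)^{-s})\le2d/(1-s)$ and, since $s-ap=p\theta>0$,
$$\mathbb E\big(|\varphi(U)-\varphi_n(U)|^p\big)\le C\,\mathbb E\big(m(U)^{-ap}\mathbf 1_{m(U)<h_n}\big)\le Ch_n^{s-ap}\,\mathbb E\big(m(U)^{-s}\big)\le Ch_n^{p\theta}.\tag{3.2}$$

### 3.1 Proof of Proposition 2.2

We first record two standard consequences of geometric ergodicity. The number $\rho\in(0,1)$ is that of Theorem A.1.

**Lemma 3.1.** *The following hold with a constant $C$ depending only on the chain.*

*(i) For $0\le j<k$ and any measurable $f$ with $|f|\le1$,*
$$\Big|\mathbb E\big(f(\mathcal Z_1,\dots,\mathcal Z_j,\mathcal Z_k)\big)-\int\mathbb E\big(f(\mathcal Z_1,\dots,\mathcal Z_j,z)\big)\,\pi(dz)\Big|\le C\rho^{k-j}.$$

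*(ii) If $f_1,\dots,f_n$ are measurable with $|f_k|\le1$ and $\pi(f_k)=0$, then $\big|\sum_{k=1}^nf_k(\mathcal Z_k)\big|_1\le C\sqrt n$.*

*Proof.* Condition on $\mathcal Z_0,\dots,\mathcal Z_j$ and apply (A.1). This bounds the difference in (i) by $K\rho^{k-j}\mathbb E(\mathcal L(\mathcal Z_j))$. Iterating the drift inequality gives $\mathbb E(\mathcal L(\mathcal Z_j))\le\mathcal L(\mathcal Z_0)+b/(1-\lambda)$, which proves (i).

By (i), $|\mathbb E(f_j(\mathcal Z_j)f_k(\mathcal Z_k))|\le C\rho^{k-j}$ for $j<k$. So the sum in (ii) has second moment at most $Cn$. $\square$

Now fix $n$, and write $h=h_n$ and $\delta=\|V_n-W_n\|$.

**Step 1: reduction to a first moment.** We claim that
$$|\varphi(V_n)-\varphi_n(W_n)|\le Ch^{-a}\Delta,\qquad\text{where}\quad\Delta:=1\wedge\frac{\delta+h}{m(W_n)},\tag{3.3}$$
with $\Delta=1$ if $m(W_n)=0$.

By (2.1) and (3.1), both $\varphi(V_n)$ and $\varphi_n(W_n)$ are at most $Ch^{-a}$ in absolute value. This settles the case $\Delta\ge\frac12$. If $\Delta<\frac12$, then $m(W_n)\ge h$ and $m(V_n)\ge m(W_n)-\delta\ge m(W_n)/2$. In that case $\varphi_n(W_n)=\varphi(W_n)$, and (3.1) bounds the left side of (3.3) by
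$$C\delta\,m(W_n)^{-a-1}\le Ch^{-a}\Delta.$$

Since $\Delta^p\le\Delta$, it follows from (3.3) that
$$\mathbb E\big(|\varphi(V_n)-\varphi_n(W_n)|^p\big)\le Ch^{-ap}\,\mathbb E(\Delta).\tag{3.4}$$

**Step 2: deleting the most recent samples.** Let $j=n-\lfloor\sqrt n\rfloor$. For $z\in\mathcal A$, set
$$B(z):=\sum_{i=1}^d\Big|\frac1n\sum_{k=1}^{j}\Big(\mathbf 1_{\Phi^{(i)}(\mathcal Z_k)\le\Phi^{(i)}(z)}-w^{(i)}(z)\Big)\Big|.$$
For fixed $z$, the terms of the inner sum are functions of $\mathcal Z_k$ that are centred under $\pi$ and bounded by $1$. Lemma 3.1(ii) gives $\mathbb E(B(z))\le Ch$, with $C$ independent of $z$.

The mollification contributes at most $h$ to each coordinate of $V_n-W_n$, by (2.1). The terms with $j<k\le n$ contribute at most $\lfloor\sqrt n\rfloor/n\le2h$. Thus $\delta\le B(\mathcal Z_n)+3h$.

For fixed $z$, the variable $B(z)$ depends only on $\mathcal Z_1,\dots,\mathcal Z_j$. We apply Lemma 3.1(i) with $k=n$, then the bound $1\wedge x\le x^s$ and Jensen's inequality:
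$$\begin{aligned}
\mathbb E(\Delta)&\le\mathbb E\Big(1\wedge\frac{B(\mathcal Z_n)+4h}{m(w(\mathcal Z_n))}\Big)
\le\int\mathbb E\Big(1\wedge\frac{B(z)+4h}{m(w(z))}\Big)\pi(dz)+C\rho^{\lfloor\sqrt n\rfloor}\\
&\le Ch^s\,\mathbb E\big(m(U)^{-s}\big)+C\rho^{\lfloor\sqrt n\rfloor}\le Ch^s.
\end{aligned}$$
Inserting this in (3.4) gives the bound $Ch^{s-ap}=Ch^{p\theta}$. That is,
$$|\varphi(V_n)-\varphi_n(W_n)|_p\le Ch_n^\theta.\qquad\square\tag{3.5}$$

### 3.2 Proof of Theorem 2.3

Let $f_n:=|\varphi-\varphi_n|^p\circ w$. By (3.1), and by (A-iii) with $q=-ap>q_{\max}$,
$$f_n\le C\,(m\circ w)^{-ap}\le C\mathcal L.$$
Hence (A.1) and (3.2) give
$$|\varphi(W_n)-\varphi_n(W_n)|_p^p=\mathbb E(f_n(\mathcal Z_n))\le\pi(f_n)+C\rho^n\le Ch_n^{p\theta}.$$
Together with (3.5) and the triangle inequality, this proves the theorem. $\square$

**Remark 3.2** (Optimality). Take $\varphi(u)=u_1^{-\gamma}$ if $\gamma>0$, and $\varphi(u)=-\log u_1$ if $\gamma=0$. Then (A-v) holds with $\ell(t)=1+|\log t|$. By (A.1), the event $\{W_n^{(1)}\le h_n/2\}$ has probability at least $h_n/2-C\rho^n$. On this event, since $V_n^{(1)}\ge h_n$, we have $\varphi(W_n)-\varphi(V_n)\ge c\,h_n^{-\gamma}$ for a constant $c>0$. So for some $c'>0$ and all large $n$,
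$$|\varphi(V_n)-\varphi(W_n)|_p\ge c'\,n^{-\frac1{2p}+\frac\gamma2}.$$

### 3.3 Proof of Corollary 2.4

Take $p=1$. By (3.5) and (3.2), replacing $\varphi(V_n)$ by $\varphi_n(W_n)$ and $\varphi(U)$ by $\varphi_n(U)$ changes each expectation by at most $Ch_n^\theta$. Since $|\varphi_n|\le Ch_n^{-a}$, inequality (A.1) gives
$$|\mathbb E(\varphi_n(W_n))-\mathbb E(\varphi_n(U))|\le Ch_n^{-a}\rho^n\le Ch_n^\theta.\qquad\square$$

### 3.4 Proof of Corollary 2.5

Set
$$S_n:=\frac1n\sum_{k=1}^n\big(\varphi_k(W_k)-\mathbb E(\varphi_k(U))\big).$$
By (3.5) and (3.2), and since $\theta<1$, the error to be estimated differs from $S_n$ in $L_p$ by at most $\frac Cn\sum_{k\le n}h_k^\theta\le Ch_n^\theta$.

The terms of $S_n$ are bounded by $Ch_n^{-a}$. Thus $|S_n|\le Ch_n^{-a}$, and Lemma 3.1(ii) gives $|S_n|_1\le Ch_n^{1-a}$. Consequently,
$$\mathbb E(|S_n|^p)\le(Ch_n^{-a})^{p-1}|S_n|_1\le Ch_n^{1-ap}\le Ch_n^{p\theta}.\qquad\square$$

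### 3.5 Proof of Theorem 2.6

(i) We omit the index $i$. The case $n=1$ is trivial, so let $n\ge2$ and choose $y_j$ with $G(y_j)=j/n$ for $1\le j<n$. By monotonicity and (2.1),
$$\sup_y|\tilde G_n(y)-G(y)|\le h_n+\frac1n+\max_{1\le j<n}|\hat G_n(y_j)-G(y_j)|.$$
By (A.2), the maximum has $L_r$ norm at most $C_rn^{\frac1r-\frac12}$ for $r\ge2$. Take $r\ge\max(p,2,1/\iota)$.

(ii) Let $a\in(\gamma,0)$. The second inequality in (3.1) remains valid, because $a+1>0$. The function $m$ is concave, so $m((1-t)u+tv)\ge(1-t)m(u)\vee t\,m(v)$. Integrating the local Lipschitz bound along the segment from $u$ to $v$, and using $\int_0^1t^{-a-1}dt<\infty$, we get
$$|\varphi(u)-\varphi(v)|\le C\,\|u-v\|\,(m(u)\vee m(v))^{-a-1}.$$
In particular, $\varphi$ is bounded on $(0,1)^d$, and
$$|\varphi(V_n)-\varphi(W_n)|\le C\,\|V_n-W_n\|\,(m(W_n)\vee h_n)^{-a-1}.\tag{3.6}$$

For $t>0$ and $s\in(0,1)$, we have $(m\vee h_n)^{-t}\le m^{-s}h_n^{-(t-s)_+}$. Applying (A.1) to the bounded function $(m\circ w\vee h_n)^{-t}$ gives
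$$\mathbb E\big((m(W_n)\vee h_n)^{-t}\big)\le Ch_n^{-(t-s)_+}+Ch_n^{-t}\rho^n\le Ch_n^{-(t-s)_+}.$$
Take $r>p$ and $t=(a+1)r$. By Hölder's inequality and part (i), the $L_p$ norm of (3.6) is at most $Ch_n^{1-\epsilon-(a+1-s/r)_+}$ for any $\epsilon>0$. As $(a,s,r,\epsilon)\to(\gamma,1,p,0)$, this exponent tends to $\min(1,\frac1p-\gamma)$. This proves the bound on the strong error.

For the weak error, take $p=1$ and apply (A.1) to the bounded function $\varphi\circ w$. For the averages, sum the strong errors over $k\le n$ and apply (A.2) to the same function. $\square$

## 4 Conclusion

Under the assumptions of [BGT23], the strong approximation theorem reduces to the pointwise inequality (3.3) and one first moment estimate. The proof also shows where the Lyapunov function matters. Through (A-iii), it controls the exact ranks near the boundary, and so determines the range of $p$ in Theorem 2.3, but it does not enter the exponent. The weak and Monte Carlo error bounds involve only the mollified ranks and do not need (A-iii). We have not treated the conditional variant of the scheme [BGT23, Algorithm 3].

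## A Appendix

### A.1 Quoted results on Markov chains

**Theorem A.1** ([MT09, Theorem 15.0.1]). *Let $\mathcal P$ be $\Psi$-irreducible and aperiodic, with invariant law $\pi$. Suppose that $\mathcal P\mathcal L\le\lambda'\mathcal L+b\mathbf 1_S$ for a measurable $\mathcal L:\mathcal A\to[1,\infty)$, a small set $S$, and constants $\lambda'<1$ and $b<\infty$. Then $\pi(\mathcal L)<\infty$, and there are $K<\infty$ and $\rho\in(0,1)$ such that*
$$|\mathcal P^kf(z)-\pi(f)|\le K\,\mathcal L(z)\,\rho^k\tag{A.1}$$
*for all $z\in\mathcal A$, all $k\ge1$ and all measurable $f$ with $|f|\le\mathcal L$.*

Assumption (A-i) gives this hypothesis with $S=\{\mathcal L\le\nu\}$ and $\lambda'=\lambda+b/\nu<1$.

The next result is used only for Theorem 2.6.

**Theorem A.2** ([FM03, Proposition 2], for bounded functions). *Under (A-i) and (A-ii), for every $r\ge2$ there is $C_r$ such that, for all $n\ge1$ and all measurable $f$ with $|f|\le1$,*
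$$\Big|\frac1n\sum_{k=1}^nf(\mathcal Z_k)-\pi(f)\Big|_r\le C_r\,n^{-1/2}.\tag{A.2}$$
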